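# Double Descent and Overfitting under Noise Feedback for Linear Denoisers

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent theory for supervised denoising lets the clean training samples depend on one another, but still fixes them before the noise is drawn. This excludes data that is selected, generated or poisoned in response to earlier noisy samples. We remove that restriction. We study the minimum-norm linear denoiser trained on $N$ samples in dimension $d$, where each clean sample is any function of the past and then receives fresh Gaussian noise.

We prove three results. First, at signal-to-noise ratio $P$, the worst-case test error is of order $\exp\big(\mathcal C/((N-d)_++1)\big)$, where $\mathcal C$ is an explicit water-filling capacity. This is sharp up to a constant factor whenever $d/N\to c\ne1$. The second descent therefore disappears: the error is exponential in $N$ for every $c>1$ and $P>0$. For $c<1$ it is polynomial in $P$, with exponent tending to $c/(1-c)$. Second, we determine which bounded signal sets, linear or not, keep their second descent. The logarithm of the worst-case error is governed by one geometric quantity, the width of the set at index close to $d-N$. Third, the known low-rank test error formula survives all feedback if the subspace is fixed in advance, and can fail by a power of $N$ otherwise.

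## 1 Introduction

Input noise acts as a regularizer. Even degenerate clean data becomes well conditioned once noise is added, provided the number of samples is not close to the dimension. Kausik, Srivastava and Sonthalia (2023), hereafter KSS, computed the resulting test error of a linear denoiser on low-rank data under distribution shift. Motivated in part by adversarially chosen data, they placed no independence assumption on the clean samples.

One independence assumption remains in their work: the clean data is independent of the noise. This can fail whenever data arrives sequentially. A selection rule may consult the current model, a dynamical system carries old noise into new states, and an adversary may inspect the samples already collected.

Let $X=[x_1,\dots,x_N]\in\mathbb R^{d\times N}$ be the clean data, $A=[a_1,\dots,a_N]$ the noise, and $Z=X+A$. The minimum-norm minimizer of $\|X-WZ\|_F^2$ is
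$$W_{opt}=XZ^\dagger .$$
To see that feedback matters, take $d=2N$, $x_1=0$ and $x_t=2a_{t-1}$. Interpolation forces $W_{opt}a_t=2(a_{t-1}-W_{opt}a_{t-1})$, so $\|W_{opt}\|$ grows like $2^N$. The same clean data with independent noise gives $\|W_{opt}\|=O(1)$. This leads to two questions.

> **Q.1.** If each clean sample can depend on all earlier noise,
> (a) how large can the test error be,
> (b) for which sets of signals does it stay bounded, and
> (c) when is it unchanged?
>
> **Q.2.** What does this say about double descent, overfitting and regularization by noise?

**Contributions.**

- Q.1 (a) **(Capacity Law)** Theorem 1 gives upper and lower bounds for all $d$, $N$ and signal strengths. In the proportional regime with $c\ne1$, they match up to a constant factor even when they are exponentially large.
- Q.1 (b) **(Arbitrary Signal Sets)** Theorem 2 bounds the logarithm of the worst-case error from both sides for every bounded signal set. It covers manifolds, approximately low-rank sets and finite datasets.
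- Q.1 (c) **(Exact Error in a Fixed Subspace)** Theorem 3 extends the KSS denoising formula to arbitrary feedback.
- Q.2 **(Overfitting and Regularization)** A width condition on the signals separates tempered from catastrophic overfitting. For unrestricted signals, noise regularizes reliably only after order $d\log(2+P)$ samples.

**Paper Structure.** Section 2 defines the model, Section 3 states the results, and Section 4 interprets them. Appendix A contains the proofs.

**Denoising.** Sonthalia and Nadakuditi (2023) treated rank-one data, and KSS treated any fixed rank. Later work studies bottlenecks and skip connections (Ham et al., 2025), spiked regression (Li and Sonthalia, 2025), and the precise performance of linear denoisers (Ghane et al., 2026). These complement the theory for noisy labels (Bartlett et al., 2020; Hastie et al., 2022). *To our knowledge, none of this work allows the clean data to react to the noise.*

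**Smoothed Analysis.** Sankar, Spielman and Teng (2006) and Bürgisser and Cucker (2010) bound $\|(X+A)^\dagger\|$ uniformly over deterministic $X$. We borrow their device of probing an operator norm with a random vector. *Theorem 1 is the counterpart of their bounds for an adaptive adversary, whose energy can no longer be ignored.*

**Adaptive Data.** Adaptively chosen, perturbed inputs are standard in contextual bandits (Kannan et al., 2018; Sivakumar et al., 2020). Simchowitz et al. (2018) bound the least eigenvalue of a dependent design after a burn-in that involves a log-determinant. Explosive autoregressions can make least squares inconsistent (Phillips and Magdalinos, 2013; Sarkar and Rakhlin, 2019). *We find the worst case at every sample size, including those below the burn-in.*

**Feedback Coding and Convex Geometry.** Our main construction adapts the feedback code of Schalkwijk and Kailath (1966). Elia (2004) relates such codes to unstable dynamics. Theorem 2 uses the inequality of Gordon (1985) and a covering argument in the style of Litvak, Pajor and Tomczak-Jaegermann (2006).

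**Limitations.** The denoiser is linear and the noise is isotropic Gaussian. The lower bounds concern worst-case rules. Our statements hold with high probability over the training noise, whereas KSS average over it. Theorem 2 does not identify the constant in its exponent, and its two width indices differ by an arbitrarily small fraction of $N$.

## 2 Problem Setup and Notation

We write $\|\cdot\|$ for Euclidean and operator norms, and set
$$n=\min(N,d),\quad m=\max(N,d),\quad k=|N-d|+1,\quad q=N-n+1,\quad \kappa=m/k .$$
The ratio $\kappa$ is the usual double descent factor. It stays bounded when $d/N\to c\in(0,\infty)\setminus\{1\}$. "With high probability" (w.h.p.) means with probability tending to one.

**Assumptions about the data.** We require only that a sample cannot see its own noise or future noise.

**Assumption 1.** The data is *causal*: $x_t$ is a measurable function of $a_1,\dots,a_{t-1}$ and of a random seed independent of the noise.

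**Assumptions about the noise.** We use the normalization of KSS, in which a noise vector has norm about $\eta$.

**Assumption 2.** The vectors $a_1,\dots,a_N$ and the test noise $a$ are independent $\mathcal N(0,\sigma^2I_d)$, with $\sigma^2=\eta^2/d$.

**Comparison with assumptions in prior work.** KSS take $X$ to be deterministic, of fixed rank and well conditioned, with $\|X\|_F^2=O(N)$. Theorem 1 keeps only an energy bound, and that bound may have any size. Their noise class is broader than ours.

**Terminology.** The test error at a signal $x$, and its worst value under distribution shift, are
$$\mathcal R(W,x)=\mathbb E_a\|x-W(x+a)\|^2=\|(I-W)x\|^2+\sigma^2\|W\|_F^2,\qquad \mathcal R_{\max}=\max_{\|x\|\le\eta}\mathcal R(W_{opt},x).$$
We say that $X$ has *signal-to-noise ratio (SNR) at most $P$* if $\|X\|_F^2\le PN\eta^2$ almost surely.

### 2.1 Models Captured

**Adaptive selection and augmentation.** The next clean sample is picked from a fixed dataset by any rule, possibly using the current model, and receives new noise. Repeats are allowed.

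**Dynamical systems.** The observations obey $z_t=f_t(z_1,\dots,z_{t-1})+a_t$ for arbitrary maps $f_t$.

**Poisoning.** An adversary sees the earlier noisy samples and submits a clean one. The learner adds the noise, and every training target is correct.

## 3 Theoretical Results

Define
$$\mathcal C=\max\left\{\sum_{j=1}^{n-1}\log\Big(1+\frac{e_j}{d-j+1}\Big):\ e_j\ge0,\ \sum_je_j\le PNd\right\},\qquad \Lambda=e^{\mathcal C/q}.$$
Thus $\mathcal C$ is twice the Shannon capacity of $n-1$ parallel Gaussian channels with noise powers $d,d-1,\dots,d-n+2$.

**Theorem 1 (Capacity Law).** *There is an absolute constant $C_0$ such that the following holds. Let $d,N\ge2$, $P\ge0$ and $0<\delta<1$, and put $\Delta=(2\kappa/\delta)^{C_0}$.*

*(a) Every causal $X$ with SNR at most $P$ satisfies, with probability at least $1-\delta$,*
$$\mathcal R_{\max}\le\Delta\,\eta^2\Lambda,\qquad m\sigma^2\|Z^\dagger\|^2\le\Delta\Lambda .$$

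*(b) Some causal $X$ with SNR at most $P$ satisfies, with probability at least $1-\delta$,*
$$\mathcal R_{\max}\ge\Delta^{-1}\min(1,d/N)\,\eta^2\Lambda,\qquad m\sigma^2\|Z^\dagger\|^2\ge\Delta^{-1}\Lambda .$$

*Proof Sketch.* The kernel of $Z$ has dimension $q-1$. A small nonzero singular value therefore requires $q$ independent approximate relations among the columns.

The adversary treats the first $q$ noisy samples as messages. It repeatedly resubmits the part of them that later samples have not yet explained. At step $j$, only the $d-j+1$ noise directions outside the span of those later samples interfere. This achieves the capacity, shared equally among the $q$ messages. Conversely, the capacity bounds the volume spanned by any $n-1$ columns, while fresh noise keeps the $n$-dimensional volume from being small. ∎

**Comments on Expression.** The exponent $\mathcal C/q$ contains no unspecified constant. The rule in (b) needs to see only the earlier noisy samples. Also, $\mathcal R(W_{opt},x)\ge\sigma^2\|W_{opt}\|^2$ and $\mathcal R_{\max}\le2\eta^2(1+\|W_{opt}\|)^2$. An exponential lower bound therefore applies to *every* test signal, at the cost of a factor $O(d)$.

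For $c\ge1$ and $P>0$, let $\mu$ solve $\int_0^1(\mu-1+t/c)_+\,dt=P$, and put
$$I(c,P)=\int_0^1\Big(\log\frac{\mu}{1-t/c}\Big)_+dt\ \ge\ \log(1+P).$$

**Corollary 1 (Proportional Regime).** *Let $d/N\to c$ and fix $\delta$. In the sense of Theorem 1, the worst case of $\mathcal R_{\max}/\eta^2$ is as follows.*

1. *If $c>1$, it is $\Theta(e^{\mathcal C})$. For fixed $P>0$, $\mathcal C/N\to I(c,P)$.*
2. *If $c<1$, it is $\Theta\big((1+P)^{(d-1)/(N-d+1)}\big)$, uniformly in $P$.*
3. *If $N=d$ and $P\in(0,1/2]$ is fixed, it is $\exp\big((\sqrt{2P}+o(1))d\big)$.*

**Arbitrary Signal Sets.** For $c<1$, bounded signals always give bounded error. For $c>1$, the answer depends on their geometry. Given a nonempty compact set $\mathcal K\subset\mathbb R^d$, define
$$h(v)=\max_{x\in\mathcal K}|\langle x,v\rangle|,\qquad b_j(\mathcal K)=\max_{\dim F=j}\ \min_{v\in F,\ \|v\|=1}h(v).$$
For an ellipsoid, $b_j$ is the $j$-th largest semi-axis. In general it is the reciprocal of a Gelfand width of the polar body.

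**Theorem 2 (Test Error for Any Signal Set).** *Let $d/N\to c>1$, and fix $B>0$ and $0<\varepsilon<\min(1,c-1)$. There is $C=C(c,B,\varepsilon)$ such that the following holds for every sequence of deterministic nonempty compact sets $\mathcal K\subset\{\|x\|\le B\eta\}$.*

*(a) Every causal $X$ with columns in $\mathcal K$ satisfies, w.h.p.,*
$$\frac{\mathcal R_{\max}}{\eta^2}+\eta^2\|Z^\dagger\|^2\le C\exp\Big(C\,\frac{b_{d-N-\lfloor\varepsilon N\rfloor}(\mathcal K)^2}{\sigma^2}\Big).$$

*(b) Some causal $X$ with columns in $\mathcal K$ satisfies, w.h.p.,*
$$\frac{\mathcal R_{\max}}{\eta^2}\ge\frac1C\exp\Big(\frac1C\,\frac{b_{d-N+\lfloor\varepsilon N\rfloor}(\mathcal K)^2}{\sigma^2}\Big).$$

Up to the slack in the index, the error stays bounded under all feedback exactly when $b_{d-N}(\mathcal K)=O(\sigma)$. Here are three examples.

- **Subspaces.** Let $\mathcal K$ be the ball of radius $\eta$ in an $r$-dimensional subspace. The error is bounded if $r<d-(1+\varepsilon)N$, and can be exponential if $r>d-(1-\varepsilon)N$. The technical condition $r<|d-N|$ of KSS thus becomes a phase transition.
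- **Nonlinear data.** Projecting a standard Gaussian vector $g$ onto $F$ gives $b_j\le\mathbb Eh(g)/\sqrt{j-1}$. Hence bounded sets of Gaussian width $O(\eta)$ are safe. These include $O(\eta)$-Lipschitz images of a cube of fixed dimension, even when they span $\mathbb R^d$.
- **Finite datasets.** Draw $M$ signals from $\mathcal N(0,\sigma^2I)$ in advance, with $d\ll M\le2^d$. W.h.p. $b_d^2\gtrsim\sigma^2\log(M/d)$ (Gluskin, 1988). Selection from this dataset can therefore raise the error to a positive power of $M/d$.

**Overfitting Paradigms.** A bound on $Z^\dagger$ also gives a bound for each test signal, and a comparison with the best linear denoiser for the realized data.

**Corollary 2 (Instance-Specific Bound).** *Let $d/N\to c$ and $\Xi=1+\eta^2\|Z^\dagger\|^2$. There is $C=C(c)$ such that w.h.p., for all $x\in\mathbb R^d$,*
$$\mathcal R(W_{opt},x)\le C\,\Xi\,\eta^2\Big[x^T(XX^T+\eta^2I)^{-1}x+\tfrac1d\operatorname{Tr}\big(XX^T(XX^T+\eta^2I)^{-1}\big)\Big].$$
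*On the same event, $\sum_t\mathcal R(W_{opt},x_t)\le C\,\Xi\,\min_W\sum_t\mathcal R(W,x_t)$.*

**Exact Error in a Fixed Subspace.** In the setting of KSS, feedback does not change even the leading constant.

**Theorem 3 (In-Subspace Test Error under Feedback).** *Let $d/N\to c\ne1$, and fix $r$ and $B$. Let $X$ be causal, with columns in a deterministic $r$-dimensional subspace $\mathcal V$. Suppose that for some deterministic $s_N\to\infty$, w.h.p. the top $r$ singular values of $X$ lie in $[s_N\eta/B,\ Bs_N\eta]$. Then, uniformly over $x\in\mathcal V$ with $\|x\|\le B\eta$,*
$$\mathcal R(W_{opt},x)=(1+o_{\mathbb P}(1))\left[\eta^4\big\|(\min(c,1)XX^T+\eta^2I)^{-1}x\big\|^2+\frac{\eta^2r}{d}\,\frac{\max(c,1)}{|c-1|}\right].$$

**Remark 1.** The subspace must be fixed in advance. Let $c>1$ and $x_1=0$, and form $r$ consecutive blocks of $\ell=\lfloor(N-1)/r\rfloor$ later samples. Let $g_0=a_1$, and let $g_j$ be $\ell^{-1/2}$ times the total noise in block $j$. Use $x_t=g_{j-1}$ in block $j$, and $x_t=0$ for any leftover samples.

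All other hypotheses of Theorem 3 hold. But interpolation gives $W_{opt}g_0=0$ and $W_{opt}g_j=\sqrt\ell\,(g_{j-1}-W_{opt}g_{j-1})$. So w.h.p. $\|W_{opt}\|^2\gtrsim N^r$, and every test signal has error $\Omega(\eta^2N^{r-1})$. The formula would predict $\Theta(\eta^2/N)$.

## 4 Insights for Noisy-Input Problems with Feedback

**Double Descent under Feedback.** Without feedback, the relative excess errors found by KSS are $c/(1-c)$ for $c<1$ and $1/(c-1)$ for $c>1$. Feedback breaks this symmetry. For $c<1$, the same function $c/(1-c)$ reappears as the exponent of the SNR. For $c>1$, no amount of proportional overparameterization brings the worst-case growth rate below $\log(1+P)$.

**Low Dimension and Dependence.** Low rank and lack of independence might look like unrelated modelling choices. Theorem 2 shows that a weak form of the first is what permits the second. If the width in Theorem 2(a) is $O(\sigma)$, Corollary 2 keeps the error on the freshly noised training signals within a constant factor of optimal. Overfitting is then at worst tempered. If the squared width in Theorem 2(b) is much larger than $\sigma^2\log d$, overfitting can be catastrophic at every test signal.

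**Noise as a Regularizer.** For $N\ge2d$, Theorem 1 and inequality (4) below show that $\lambda_{\min}(ZZ^T)\gtrsim\sigma^2N$ is guaranteed for all causal data exactly when $N\gtrsim d\log(2+P)$. The logarithm in general burn-in conditions is therefore necessary.

An explicit penalty needs no burn-in. The ridge solution $XZ^T(ZZ^T+\lambda I)^{-1}$ has norm at most $1+\|A\|/(2\sqrt\lambda)$ for every $X$.

**Ordinary Regression.** With design $Z$ and independent label noise, the variance of the minimum-norm estimator is proportional to $\|Z^\dagger\|_F^2$. For $d\ge2N$, Theorem 1(b) gives $\sigma^2\|Z^\dagger\|^2\gtrsim(1+P)^{N-1}/d$. So at fixed $P>0$, feedback can destroy benign overfitting for every $d$ that is subexponential in $N$.

## 5 Conclusion and Future Work

We determined how much an interpolating linear denoiser can lose when its data reacts to past noise. A channel capacity gives the answer under an energy constraint, and a width gives it under a geometric constraint. Open questions include the exact limiting constant for $c<1$, the sharp exponent for a general signal set, and extensions to other noise distributions and nonlinear denoisers.

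## Appendix A: Proofs

Rescale so that $\sigma=1$. Then $\eta^2=d$, and the energy budget is $E=PNd$. Write $W=W_{opt}$, and let $\mathcal F_t$ be generated by the seed and $a_1,\dots,a_t$. Each $z_t$ has a density given $\mathcal F_{t-1}$, so any $n$ columns of $Z$ are almost surely linearly independent. In Theorem 1, failure probability $O(\delta)$ suffices, since we can rescale $\delta$ and enlarge $C_0$.

We have $W=ZZ^\dagger-AZ^\dagger$ and $(I-W)ZZ^\dagger=AZ^\dagger$. Together with $\|I-W\|_F^2+\|W\|_F^2\ge d/2$, these give
$$\max\big(\tfrac12,\|AZ^\dagger\|^2\big)\le\mathcal R_{\max}/\eta^2\le2\big(1+\|A\|\|Z^\dagger\|\big)^2.\tag{1}$$

We use three groups of standard facts.

First, let $g\sim\mathcal N(0,1)$, $u>0$ and $1\le i<D$, with $i,D$ integers. The Mills ratio bound and Chernoff bounds (see Dasgupta and Gupta, 2003) give
$$\mathbb P(g^2\ge i)\ge e^{-2i},\quad \mathbb P(\chi_i^2\le ui)\le(eu)^{i/2},\quad \mathbb P\Big(\mathrm{Beta}\big(\tfrac i2,\tfrac{D-i}2\big)\le\tfrac{ui}D\Big)\le(eu)^{i/2}.\tag{2}$$

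Second, the singular values of a standard Gaussian $m\times n$ matrix lie within $\sqrt n+u$ of $\sqrt m$ with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek, 2001). In particular, $\mathbb E\|A\|^2=O(m)$.

Third, let $U,V$ be compact subsets of unit spheres, let $G$ be a standard Gaussian matrix, and let $w(U)=\mathbb E\max_{u\in U}\langle g,u\rangle$ denote Gaussian width. Gordon's inequality states that
$$\mathbb E\min_{u\in U}\max_{v\in V}v^TGu\ge w(V)-w(U).\tag{3}$$

Finally, for $N\ge d$,
$$0\le\mathcal C-(d-1)\log\Big(1+\frac{E}{d(d-1)}\Big)\le d-1.\tag{4}$$
The lower bound uses equal $e_j$. The upper bound uses $1+e_j/i\le(d/i)(1+e_j/d)$ for $i\le d$, concavity, and $d^{d-1}/d!\le e^{d-1}$.

### A.1 Proof for Theorem 1(a), the Upper Bound

By (1) and Markov's inequality for $\|A\|^2$, it suffices to bound $m\|Z^\dagger\|^2$.

**Lemma 1.** *Fix $t_1<\dots<t_{n-1}$. Let $Y_j\ge0$ be $\mathcal F_{t_j}$-measurable, with $\mathbb E[Y_j\mid\mathcal F_{t_j-1}]\le d-j+1+\|x_{t_j}\|^2$. Then*
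$$\mathbb E\prod_jY_j\le e^{\mathcal C}\prod_j(d-j+1).$$

*Proof.* By successive conditioning, $\prod_jY_j/(d-j+1+\|x_{t_j}\|^2)$ has mean at most one. By the definition of $\mathcal C$, the product of the denominators is almost surely at most $e^{\mathcal C}\prod_j(d-j+1)$. ∎

#### A.1.1 The Overparameterized Regime, $d\ge N$

Here $q=1$. Let $L_t=\operatorname{span}(z_1,\dots,z_t)$ and $\rho_t=\operatorname{dist}(z_t,L_{t-1})$. For $t\ge2$, choose an $\mathcal F_{t-1}$-measurable unit vector $v_t\in L_{t-1}$ such that the projection of $x_t$ onto $L_{t-1}$ is a multiple of $v_t$. Put $v_1=0$, $\alpha_t=\langle v_t,z_t\rangle$, and
$$J=\prod_{t=2}^N\big(1+\alpha_t^2/\rho_t^2\big).$$

**Step 1: bounding $J$.** For $t\ge2$ we have $\mathbb E[\rho_t^2+\alpha_t^2\mid\mathcal F_{t-1}]=d-t+2+\|x_t\|^2$. So Lemma 1 applies to $\prod_{t\ge2}(\rho_t^2+\alpha_t^2)$.

Given $\mathcal F_{t-1}$, the variable $\rho_t^2$ is noncentral chi-square and stochastically dominates $\chi^2_{d-t+1}$. For all $i\ge1$,
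$$\mathbb E(\chi_i^2)^{-1/4}=2^{-1/4}\frac{\Gamma(i/2-1/4)}{\Gamma(i/2)}\le(i+1)^{-1/4}e^{C_1/i},$$
with $C_1$ absolute. Therefore
$$\mathbb E\prod_{t=2}^N\Big(\frac{d-t+2}{\rho_t^2}\Big)^{1/4}\le\exp\Big(C_1\sum_{i=k}^{d-1}\frac1i\Big)\le(e\kappa)^{C_1}.$$
Applying Markov's inequality to both products gives, with probability at least $1-2\delta$,
$$J\le\delta^{-5}(e\kappa)^{4C_1}e^{\mathcal C}.\tag{5}$$

**Step 2: probing with random labels.** Let $y\sim\mathcal N(0,I_N)$ be independent of everything else. Let $w_t\in L_t$ solve $\langle z_s,w_t\rangle=y_s$ for $s\le t$, with $w_0=0$. Since $w_t-w_{t-1}\perp L_{t-1}$,
$$\|w_t\|^2=\|w_{t-1}\|^2+(y_t-\langle z_t,w_{t-1}\rangle)^2/\rho_t^2 .$$
Write $w_{t-1}=\beta v_t+w'$, where $\beta=\langle w_{t-1},v_t\rangle$. Then $w'\in L_{t-1}$ and $\langle x_t,w'\rangle=0$, so
$$y_t-\langle z_t,w_{t-1}\rangle=g_t\sqrt{1+\|w'\|^2}-\beta\alpha_t,\qquad g_t:=\frac{y_t-\langle a_t,w'\rangle}{\sqrt{1+\|w'\|^2}} .$$
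By Cauchy–Schwarz, the square of this residual is at most $(g_t^2+\alpha_t^2)(1+\|w_{t-1}\|^2)$. Hence
$$1+\|w_N\|^2\le JQ,\qquad Q=\prod_{t=1}^N\big(1+g_t^2/\rho_t^2\big).$$

Given $\mathcal F_{t-1}$ and $y_1,\dots,y_{t-1}$, the variable $g_t$ is standard normal and independent of $\rho_t$. So $Q$ is stochastically dominated by a product of independent variables $1/\mathrm{Beta}(i/2,1/2)$, for $i=k,\dots,d$. That product has the law of $1/\mathrm{Beta}(k/2,N/2)$.

**Step 3: removing the labels.** Let $s=1/\|Z^\dagger\|$, with unit right singular vector $u$. Then $\|w_N\|^2\ge\langle u,y\rangle^2/s^2$, and $(J,s,u)$ is independent of $y$. By (2), for every $\epsilon>0$,
$$e^{-2k}\,\mathbb P(Js^2\le\epsilon)\le\mathbb P(Q\ge k/\epsilon)\le(2e\kappa\epsilon/k)^{k/2}.$$
Take $\epsilon=k\delta^2/(2e^5\kappa)$. Then $d\|Z^\dagger\|^2\le2e^5\kappa^2\delta^{-2}J$ with probability at least $1-\delta$. Combining this with (5) proves the bound. ∎

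#### A.1.2 The Underparameterized Regime, $d<N$

Here $q=k\ge2$ and $\kappa=N/q$. Let $S=ZZ^T$ have least eigenvalue $\lambda$. Put $H=\sum_{|I|=d-1}\det(Z_I^TZ_I)$, where $Z_I$ is a column submatrix. This is the $(d-1)$-st elementary symmetric function of the eigenvalues of $S$, so $\det S\le\lambda H$.

By Gram–Schmidt, each summand is a product of squared distances that satisfy the hypothesis of Lemma 1. Hence
$$\mathbb EH\le\binom Nq d!\,e^{\mathcal C}\le(e\kappa\Lambda)^qd! .$$
With $H_0=\delta^{-1}(e\kappa\Lambda)^qd!$, we get $\mathbb P(H>H_0)\le\delta$.

For fixed $w\in\mathbb R^d$, a Gaussian integral gives
$$\mathbb E\big[e^{-\langle w,z_t\rangle^2/2}\mid\mathcal F_{t-1}\big]\le(1+\|w\|^2)^{-1/2}.$$
Therefore $\mathbb Ee^{-w^TSw/2}\le\|w\|^{-N}$. For $\epsilon>0$, set
$$Y=(2\pi)^{-d/2}\int_{\|w\|^2\ge q/\epsilon}e^{-w^TSw/2}\,dw .$$
In polar coordinates, $\mathbb EY\le\omega(\epsilon/q)^{(q-1)/2}$, where $\omega=2^{1-d/2}/\Gamma(d/2)$. The duplication formula gives $\omega^2d!\le d^2$.

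On the other hand, $Y=(\det S)^{-1/2}\,\mathbb P_g(g^TS^{-1}g\ge q/\epsilon)$ for an independent standard Gaussian vector $g$. On the event $\{\lambda\le\epsilon,\ H\le H_0\}$, (2) gives $Y\ge(\epsilon H_0)^{-1/2}e^{-2q}$. By Markov's inequality,
$$\mathbb P(\lambda\le\epsilon,\ H\le H_0)\le\delta^{-1/2}d\sqrt q\,\big(e^5\kappa\Lambda\epsilon/q\big)^{q/2}.$$
We have $d\sqrt q\le\kappa q^{3/2}\le\kappa2^q$. Since $q\ge2$, the choice $\epsilon=q\delta^{3/2}/(4e^5\kappa^2\Lambda)$ makes the right side at most $\delta$. Thus $N/\lambda\le4e^5\kappa^3\delta^{-3/2}\Lambda$ with probability at least $1-2\delta$. ∎

### A.2 Proof for Theorem 1(b), the Lower Bound

The rules below meet the budget with probability at least $1-\delta$. To meet it surely, switch to $x_t=0$ as soon as it would be exceeded. This changes the outcome with probability at most $\delta$.

If $\Lambda\le(2\kappa/\delta)^{O(1)}$, then $X=0$ suffices. Indeed, (1) gives $\mathcal R_{\max}\ge\eta^2/2$. Also, $\|Z^\dagger\|^{-2}$ is at most the squared norm of a row or column of length $m$, which is at most $m/\delta$ with probability at least $1-\delta$. We call this the *trivial case*.

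**Lemma 2.** *Let $I\subset\{1,\dots,N\}$ and $0<\tau\le1$. Let $a'_t$, for $t\in I$, be independent standard Gaussian vectors in the seed. Suppose $Z$ is a function of $(a_t+\tau a_t')_{t\in I}$ and $(a_t)_{t\notin I}$. Write $(Z^\dagger)_I$ for the rows of $Z^\dagger$ indexed by $I$. Then, with probability at least $1-\delta$,*
$$\|AZ^\dagger\|^2\ge\frac{\delta\tau^2d}{2e}\,\|(Z^\dagger)_I\|^2 .$$

*Proof.* Condition on the listed variables. The $a_t$ with $t\in I$ are then independent Gaussians with covariance $\frac{\tau^2}{1+\tau^2}I_d$. Let $v$ be a top right singular vector of $(Z^\dagger)_I$. Then $AZ^\dagger v$ is Gaussian with covariance $\frac{\tau^2}{1+\tau^2}\|(Z^\dagger)_I\|^2I_d$. A nonzero mean only increases its norm stochastically, so (2) applies. ∎

**Lemma 3.** *For $v\in\mathbb R^D$, $g\sim\mathcal N(0,I_D)$, $t\ge0$ and an integer $q\ge1$,*
$$\big(\mathbb E\|v+\sqrt t\,g\|^{2q}\big)^{1/q}\le\|v\|^2+t(D+2q-2).$$

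*Proof.* Let $\phi(t)$ be the expectation. The heat equation and Hölder's inequality give $\phi'\le q(D+2q-2)\phi^{1-1/q}$. Now integrate. ∎

#### A.2.1 The Case $q\le n-1$

This case includes all $N\le d$.

**Step 1: allocating the energy.** For $1\le j\le n-1$, put $\nu_j=d-j+2q-1$, so that $\nu_j\ge\max(k,2q)$. Let $\mathcal C'(E)$ be the capacity with noise powers $\nu_j$. If $q=1$, it equals $\mathcal C$. Otherwise $n=d$, and
$$\mathcal C-\mathcal C'(E)\le\sum_j\log\frac{\nu_j}{d-j+1}\le\log\binom{d+2q}{2q}\le2q\log(e\kappa).$$
The function $\mathcal C'$ is $(1/k)$-Lipschitz and vanishes at zero. So $E\le qk$ is a trivial case.

Otherwise, take the optimal allocation $(e_j)$ for $\mathcal C'(E-qk)$. Its gains $\gamma_j=\log(1+e_j/\nu_j)$ equal $(\log(\mu/\nu_j))_+$ for some level $\mu$, and are nondecreasing in $j$. Since $\nu_{n-q}\le2\nu_{n-1}$, the top $q$ gains differ by at most $\log2$. Lower them all to $\gamma_{n-q}$, reducing the corresponding $e_j$. With $\gamma=q^{-1}\sum_j\gamma_j$, we now have
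$$\gamma_j\le\gamma\ \text{ for all }j,\qquad e^\gamma\ge\Lambda/(e^4\kappa^2).\tag{6}$$

**Step 2: sharing the gains.** For $1\le i\le q$, put $l_i(s)=\min\big(\gamma,(s-(i-1)\gamma)_+\big)$. If $0\le s'-s\le\gamma$, then $l_i(s')\ge l_i(s)\ge l_{i+1}(s')$.

Any spectrum that interlaces that of a real symmetric matrix from above is attained by a positive semidefinite update of rank at most one (Horn and Johnson, 2013, §4.3). So there are deterministic $f_j\in\mathbb R^q$ such that the matrices
$$\Gamma_0=I,\qquad\Gamma_j=\Gamma_{j-1}+f_jf_j^T$$
have eigenvalues $\exp l_i(\gamma_1+\dots+\gamma_j)$. In particular, $\Gamma_{n-1}=e^\gamma I$. Comparing determinants gives $f_j^T\Gamma_{j-1}^{-1}f_j=e_j/\nu_j$.

**Step 3: the rule.** For $t\le q$, let $x_t=\tau a_t'$ with $\tau^2=\delta k/d\le1$. These columns use energy at most $qk$ with probability at least $1-\delta$.

Let $\Pi_j$ project onto the orthogonal complement of $z_{q+1},\dots,z_{q+j}$, and put $R_j=\Pi_j[z_1,\dots,z_q]$. For $1\le j\le n-1$, set
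$$x_{q+j}=\sqrt{e_j}\,\frac{R_{j-1}f_j}{\|R_{j-1}f_j\|},$$
or zero if the denominator vanishes. These columns use energy at most $E-qk$.

**Step 4: contraction.** We claim that for every $\zeta\in\mathbb R^q$,
$$\big(\mathbb E\|R_j\zeta\|^{2q}\big)^{1/q}\le6d\;\zeta^T\Gamma_j^{-1}\zeta .\tag{7}$$
For $j=0$ this follows from Lemma 3, since $(1+\tau^2)(d+2q-2)\le6d$. If $e_j=0$, then $f_j=0$ and the induction step is immediate.

Otherwise, put $s=\|R_{j-1}f_j\|/\sqrt{e_j}$, so that $R_{j-1}f_j=sx_{q+j}$. Since $\Pi_jz_{q+j}=0$, for every real $\alpha$ we have
$$R_j\zeta=\Pi_j\big[R_{j-1}(\zeta-\alpha f_j)-\alpha s\,\Pi_{j-1}a_{q+j}\big].$$
The bracket lies in the range of $\Pi_{j-1}$, which has dimension $d-j+1$. Apply Lemma 3 conditionally on the past, then Minkowski's inequality in $L^q$, then the induction hypothesis. This gives
$$\big(\mathbb E\|R_j\zeta\|^{2q}\big)^{1/q}\le6d\Big[(\zeta-\alpha f_j)^T\Gamma_{j-1}^{-1}(\zeta-\alpha f_j)+\alpha^2\frac{\nu_j}{e_j}f_j^T\Gamma_{j-1}^{-1}f_j\Big].$$
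The last term in the bracket equals $\alpha^2$. By the Sherman–Morrison formula, the minimum of the bracket over $\alpha$ is $\zeta^T\Gamma_j^{-1}\zeta$. This proves (7).

**Step 5: conclusion.** Apply (7) on a $\frac12$-net of the unit sphere in $\mathbb R^q$ with at most $5^q$ points. We get $\mathbb E\|R_{n-1}\|^{2q}\le(120\,de^{-\gamma})^q$. So $\|R_{n-1}\|^2\le120\,de^{-\gamma}/\delta$ with probability at least $1-\delta$.

Choose a unit vector $w\in\operatorname{range}Z$ orthogonal to the last $n-1$ columns. Then $Z^Tw=(\xi,0)$ with $\xi=R_{n-1}^Tw$. For $I=\{1,\dots,q\}$,
$$1=w^TZZ^\dagger w=\xi^T(Z^\dagger)_I\,w .$$
Hence $d\|(Z^\dagger)_I\|^2\ge\delta e^\gamma/120$. Both lower bounds now follow from (6), Lemma 2, (1) and $\tau^2\ge\delta/\kappa$. ∎

#### A.2.2 The Case $q\ge n$

Here $n=d$, and $p:=(d-1)/q\le1$. By (4), $\Lambda\le[e(1+2E/d^2)]^p$. Since $(N/d)^p\le(1+q/d)^{d/q}\le e$, the range $E\le8Nd/\delta$ is a trivial case.

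Otherwise, put $\beta^2=\delta E/(8d^2)\ge1$, so that $\Lambda\le24e\beta^{2p}/\delta$. Any positive numbers with product one are the singular values of a real upper triangular matrix with unit diagonal (Jiang, Hager and Li, 2005). Choose such an $N\times N$ matrix $T$, with $d-1$ singular values equal to $\beta$ and $q$ equal to $\beta^{-p}$.

With an independent standard Gaussian matrix $A'$ as the seed, set
$$X=A'T+A(T-I),\qquad\text{so that}\qquad Z=(A+A')T.$$
This rule is causal. Moreover,
$$\mathbb E\|X\|_F^2\le2d\|T\|_F^2\le2d(d\beta^2+N)\le\delta E,$$
so the budget holds with probability at least $1-\delta$.

The $d$-th singular value of $Z$ is at most $\beta^{-p}\|A+A'\|$. Thus $N\|Z^\dagger\|^2\gtrsim\delta\beta^{2p}\gtrsim\delta^2\Lambda$ with probability at least $1-\delta$, with absolute implied constants. Lemma 2, with $\tau=1$ and all indices, gives $\|AZ^\dagger\|^2\gtrsim\delta^3(d/N)\Lambda$. Now apply (1). ∎

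### A.3 Proof for Corollary 1

For $c\ne1$, the factor $\Delta$ is bounded. Part 2 then follows from (4).

For parts 1 and 3, the optimal allocation has the form $e_j=(\mu_Nd-(d-j+1))_+$. Riemann sums give $\mu_N\to\mu$ and $\mathcal C/N\to I(c,P)$. Equal allocation shows that $I(c,P)\ge\log(1+P)$. For $c=1$ and $P\le\frac12$, we have $\mu=\sqrt{2P}$ and $I=\int_0^\mu\log(\mu/u)\,du=\mu$. In that case $\log\Delta=O(\log d)$. ∎

### A.4 Proof for Theorem 2, Arbitrary Signal Sets

#### A.4.1 The Upper Bound

Let $j=d-N-\lfloor\varepsilon N\rfloor$ and $b=b_j(\mathcal K)$. Define the $\mathcal F_{t-1}$-measurable set
$$T_t=\{v:\ \|v\|=1,\ v\perp z_1,\dots,z_{t-1},\ h(v)\le b\}.$$

**Step 1: $T_t$ is large.** The orthogonal complement of $z_1,\dots,z_{t-1}$ has dimension $D=d-t+1$. By the definition of $b_j$, the set $T_t$ meets each of its $j$-dimensional subspaces. So $T_t$ meets the kernel of every $(D-j)\times D$ matrix acting on it. Apply (3) with $U=T_t$ and $V$ the unit sphere of $\mathbb R^{D-j}$. The left side is zero, so
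$$w(T_t)\ge\sqrt{D-j-1}=\sqrt{N-t+\lfloor\varepsilon N\rfloor}.$$

**Step 2: future noise is visible on $T_t$.** Given $\mathcal F_{t-1}$, apply (3) to $A_{\ge t}=[a_t,\dots,a_N]$, this time with $V=T_t$. For large $N$, the conditional mean of
$$\min_{\|u\|=1}\max_{v\in T_t}v^TA_{\ge t}u$$
is at least $w(T_t)-\sqrt{N-t+1}\ge\varepsilon\sqrt N/4$. The displayed variable is 1-Lipschitz in $A_{\ge t}$. By Gaussian concentration and a union bound, w.h.p. it is at least $c_1\sqrt N$ for all $t$, where $c_1=\varepsilon/8$. We work on this event.

**Step 3: choosing a starting time.** Suppose $b^2\le c_1^2N/16$. Put $\ell=\min(N,\lfloor c_1^2N/(16b^2)\rfloor)$, with $\ell=N$ if $b=0$.

Given a unit vector $u\in\mathbb R^N$, choose $t$ to maximize $e^{t/\ell}\|u_{\ge t}\|$. Then $\|u_{\ge t}\|\ge e^{-N/\ell}$, and $\|u_{\ge t+i\ell}\|\le e^{-i}\|u_{\ge t}\|$ for all integers $i\ge0$. Cauchy–Schwarz on blocks of length $\ell$ gives $\|u_{\ge t}\|_1\le2\sqrt\ell\,\|u_{\ge t}\|$.

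Let $v\in T_t$ be the vector supplied by Step 2 for $u_{\ge t}$. Since $v$ is orthogonal to the earlier columns,
$$\|Zu\|\ge v^TA_{\ge t}u_{\ge t}-b\|u_{\ge t}\|_1\ge(c_1\sqrt N-2b\sqrt\ell)\|u_{\ge t}\|\ge\tfrac{c_1}2\sqrt N\,e^{-N/\ell}.$$
As $N/\ell\le1+32b^2/c_1^2$, this bounds $d\|Z^\dagger\|^2$ as claimed. Inequality (1) then bounds $\mathcal R_{\max}$.

If instead $b^2>c_1^2N/16$, apply Theorem 1(a) with $P=B^2$ and $\delta=1/N$. Since $\mathcal C\le E/k=O(N)$, the resulting bound is $e^{O(N)}=e^{O(b^2)}$. ∎

#### A.4.2 The Lower Bound

Let $p=N-\lfloor\varepsilon N\rfloor$ and $b=b_{d-p}(\mathcal K)$. By (1), we may assume $b>0$. Choose a subspace $F$ of codimension $p$ on which $h(v)\ge b\|v\|$. For $0<\theta<1$, let $T=\{v:\|v\|=1,\ h(v)\le\theta b\}$.

**Step 1: covering $T$.** The set $T$ lies in the unit ball of the norm $\|v\|_*=\max(\|v\|,h(v)/(\theta b))$. By the volume bound in $\mathbb R^d/F$, there are at most $(3/\theta)^p$ points $v_i\in T$ whose images form a $\theta$-net of the image of $T$ in the quotient norm.

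So every $v\in T$ can be written as $v_i+f+f'$, with $f\in F$ and $\|f'\|_*\le\theta$. Then $b\|f\|\le h(f)\le3\theta b$, which gives $\|v-v_i\|\le4\theta$.

**Step 2: using noise to exclude $T$.** Submit one fixed point of $\mathcal K$ up to time $t_0=N-\lfloor\varepsilon N/2\rfloor$. Multiply $[z_2,\dots,z_{t_0}]$ on the right by an orthonormal basis of the vectors whose coordinates sum to zero. The result is a standard Gaussian matrix $G$ with $t_0-2$ columns, all in $\operatorname{span}(z_2,\dots,z_{t_0})$.

W.h.p. $\|G\|\le3\sqrt d$. On that event, $G^Tv=0$ for some $v\in T$ forces $\|G^Tv_i\|\le12\theta\sqrt d$ for some $i$. By (2), for large $N$ this has probability at most
$$(3/\theta)^p(C_2\theta)^{t_0-2}\le(3C_2)^N\theta^{\varepsilon N/3},$$
where $C_2=C_2(c)\ge1$. Fix $\theta=\theta(c,\varepsilon)$ small enough that this tends to zero. Then w.h.p. every unit vector orthogonal to $z_2,\dots,z_{t_0}$ has $h(v)>\theta b$.

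**Step 3: greedy selection.** Let $\Pi_t$ project onto the orthogonal complement of $z_2,\dots,z_t$, and put $r_t=\Pi_tz_1$. For $t>t_0$, let $u_t=r_{t-1}/\|r_{t-1}\|$, and choose $x_t\in\mathcal K$ to maximize $|\langle x_t,u_t\rangle|$. Then
$$\frac{\|r_t\|^2}{\|r_{t-1}\|^2}=1-\frac{\langle u_t,z_t\rangle^2}{\|\Pi_{t-1}z_t\|^2}\le\exp\Big(-\frac{\langle u_t,z_t\rangle^2}{\|z_t\|^2}\Big).$$

W.h.p. $\|z_t\|^2\le(B+2)^2d$ for all $t$. Given the past, $\langle u_t,a_t\rangle$ has the same sign as $\langle u_t,x_t\rangle$ with probability $\frac12$. So w.h.p. $|\langle u_t,z_t\rangle|\ge\theta b$ for at least $\varepsilon N/5$ values of $t$. Hence $\|r_N\|^2\le Cd\,e^{-b^2/C}$.

Since $r_N=Zu$ for a vector $u$ with first coordinate one, $\|Z^\dagger\|\ge1/\|r_N\|$. W.h.p. $A$ is injective with least singular value at least $(\sqrt d-\sqrt N)/2$. The claim now follows from (1). ∎

### A.5 Proof for Corollary 2, the Instance-Specific Bound

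Implied constants depend only on $c$. W.h.p. $\|A\|\lesssim\eta$, so $\|W\|^2$ and $\|I-W\|^2$ are $O(\Xi)$. The identity
$$(I-W)X=WA-A(I-Z^\dagger Z)$$
gives $\|(I-W)X\|^2\lesssim\Xi\eta^2$. Therefore $\|(I-W)(XX^T+\eta^2I)^{1/2}\|^2\lesssim\Xi\eta^2$, which bounds $\|(I-W)x\|^2$ as claimed.

Let $s_i$ be the singular values of $X$. The $i$-th squared singular value of $W$ is at most
$$\min\big(\|W\|^2,\ s_i^2\|Z^\dagger\|^2\big)\lesssim\Xi\,\frac{s_i^2}{s_i^2+\eta^2}.$$
Summing over $i$ bounds $\|W\|_F^2$ and proves the first claim.

Summing that claim over $x=x_t$ gives $\sum_t\mathcal R(W,x_t)\lesssim\Xi\eta^2\sum_is_i^2/(s_i^2+\eta^2)$. The minimum over all linear maps is a ridge problem with value $N\sum_is_i^2/(s_i^2+N)$. Since $N\asymp\eta^2$, the second claim follows. ∎

### A.6 Proof for Theorem 3, In-Subspace Test Error

Let $G=[g_1,\dots,g_N]$ be a standard Gaussian $d'\times N$ matrix, where $d'=d-r$. Define
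$$(H,h_N,\iota)=\begin{cases}\big(I-G^\dagger G,\ 1-d'/N,\ 0\big)&c<1,\\[2pt] \big(N(G^TG)^{-1},\ N/(d'-N),\ 1\big)&c>1.\end{cases}$$
Call $u\in\mathbb R^N$ *predictable* if each $u_t$ is a function of $g_1,\dots,g_{t-1}$ and a seed independent of $G$.

**Lemma 4.** *If $u,v$ are predictable and $\|u\|,\|v\|\le1$ almost surely, then*
$$u^THv=h_N\langle u,v\rangle+O_{\mathbb P}(N^{-1/3}).$$

*Proof.* By polarization, we may take $u=v$. Each $H_{tt}$ is distributed as $\mathrm{Beta}(\frac{N-d'}2,\frac{d'}2)$ if $c<1$, and as $N/\chi^2_{d'-N+1}$ if $c>1$. So w.h.p. $\max_t|H_{tt}-h_N|\le N^{-1/3}$. This handles the diagonal terms.

The off-diagonal terms sum to $2\sum_tD_t$, where $D_t=u_t\sum_{s<t}H_{ts}u_s$. Let $G_{-t}$ omit column $t$. For a large constant $C$, the event
$$\Omega=\{H_{tt}\le C\text{ and }\|G_{-t}^\dagger\|^2\le C/N\text{ for all }t\}$$
holds w.h.p. Replacing $g_t$ by $-g_t$ preserves $\Omega$ and every $D_{t'}$ with $t'<t$, and negates $D_t$. Thus the variables $1_\Omega D_t$ are orthogonal.

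Block inversion gives
$$\sum_{s<t}H_{ts}u_s=-H_{tt}\,g_t^T(G_{-t}^\dagger)^Tu_{<t},$$
where $u_{<t}$ is padded with zeros. For $c<1$, this follows by inverting $G^TG+\lambda I$ and using $H=\lim_{\lambda\downarrow0}\lambda(G^TG+\lambda I)^{-1}$.

Since $g_t$ is independent of $(G_{-t},u_1,\dots,u_t)$, we get $\mathbb E[1_\Omega D_t^2]\le C^3\mathbb Eu_t^2/N$. Summing over $t$ gives $\sum_tD_t=O_{\mathbb P}(N^{-1/2})$. ∎

Choose coordinates in which $\mathcal V$ is spanned by the first $r$ basis vectors, and write
$$X=\begin{bmatrix}M\\0\end{bmatrix},\qquad A=\begin{bmatrix}A_1\\G\end{bmatrix},\qquad W=\begin{bmatrix}W_1&W_2\\0&0\end{bmatrix},\qquad F=M+A_1 .$$
Put $s=s_N\sqrt d$, so that $s\gg\sqrt N$. Switch to zero columns as soon as $\|M\|_F$ would exceed $\sqrt rBs$. This preserves causality and w.h.p. changes nothing.

Given $W_1$, the minimum-norm least squares choice of the second block is $W_2=(M-W_1F)G^\dagger$. So for $c<1$, $W_1$ minimizes $\|(M-W_1F)H\|_F^2$. For $c>1$, it minimizes $\|W_1\|_F^2+\|(M-W_1F)G^\dagger\|_F^2$. In both cases, with $D=I-W_1$,
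$$D=(\iota NI+A_1HF^T)(\iota NI+FHF^T)^{-1},\qquad W_2=(DF-A_1)G^\dagger .$$

Adjoin $A_1$ to the seed. The rows of $M$ and $A_1$ are then predictable, and Lemma 4 applies after normalization. Orthogonality of martingale increments gives $\mathbb E\|A_1M^T\|_F^2=r\,\mathbb E\|M\|_F^2=O(s^2)$. Also, $A_1A_1^T=NI+O_{\mathbb P}(\sqrt N)$. Hence
$$A_1HF^T=h_NNI+O_{\mathbb P}(N^{1/6}s),\qquad\iota NI+FHF^T=h_NMM^T+o_{\mathbb P}(s^2).$$
Now $N(\iota+h_N)/h_N=(1+o(1))m$, and $N^{1/6}/s\le N^{-1/12}(N/s^2+N^{-1/2})$. Therefore
$$D=m(MM^T)^{-1}+o_{\mathbb P}\big(N/s^2+N^{-1/2}\big),\qquad\|DF\|=O_{\mathbb P}\big(N/s+N^{1/6}\big)=o_{\mathbb P}(\sqrt N).$$

**Bias.** W.h.p. all eigenvalues of $m(MM^T)^{-1}$ have order $N/s^2$. So, uniformly over $x\in\mathcal V$ with $\|x\|\le B\sqrt d$,
$$\|(I-W)x\|=\|Dx\|=(1+o_{\mathbb P}(1))\|m(MM^T)^{-1}x\|+o_{\mathbb P}(1).$$
Since $m\sim\eta^2/\min(c,1)$ and $s\gg\eta$, the square of the main term matches the first term of the theorem.

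**Variance.** We have $\|W_1\|_F^2\to r$ in probability. Since $\|G^\dagger\|=O_{\mathbb P}(N^{-1/2})$, we also have $W_2=-A_1G^\dagger+o_{\mathbb P}(1)$.

By Hotelling's identity, each row of $A_1G^\dagger$ has squared norm distributed as a ratio $\chi^2_{\min(N,d')}/\chi^2_{|N-d'|+1}$ of independent variables. Thus, in probability,
$$\|W\|_F^2\to r+r\,\frac{\min(c,1)}{|c-1|}=r\,\frac{\max(c,1)}{|c-1|}.$$
This limit is positive, so the additive $o_{\mathbb P}(1)$ in the bias is absorbed into the relative error. Restoring $\sigma^2=\eta^2/d$ completes the proof. ∎
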